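\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\ba}{\bo a}\newcommand{\be}{\bo e}\newcommand{\bg}{\bo g}
\newcommand{\bh}{\bo h}\newcommand{\bq}{\bo q}\newcommand{\br}{\bo r}
\newcommand{\bu}{\bo u}\newcommand{\bv}{\bo v}\newcommand{\bw}{\bo w}
\newcommand{\bx}{\bo x}\newcommand{\bz}{\bo z}\newcommand{\bone}{\bo 1}
\newcommand{\bmu}{\bo\mu}\newcommand{\bbeta}{\bo\beta}\newcommand{\btheta}{\bo\theta}
\newcommand{\BA}{\bo A}\newcommand{\BE}{\bo E}\newcommand{\BM}{\bo M}
\newcommand{\BX}{\bo X}\newcommand{\I}{\bo I}
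\newcommand{\RR}{\mathbb R}\newcommand{\PP}{\mathbb P}
\newcommand{\NC}{\mathcal{NC}}\newcommand{\CF}{\mathcal F}
\newcommand{\lag}{\langle}\newcommand{\rag}{\rangle}\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\Err}{Err}

\begin{document}
\title{\bf Beyond Global Minimizers: Neural Collapse under\\ Gradient Flow Is Governed by the Test Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural collapse ($\NC$) is a property of the training set, and whether it says anything about unseen data has been disputed since its discovery. For global minimizers it need not: in high dimension they collapse even on pure noise. We show that the networks produced by training behave very differently. We study gradient flow on both layers of a two-layer ReLU network, with cross-entropy loss, weight decay and a small random first layer, on $N$ samples from a two-class Gaussian mixture in dimension slightly above $N^2$. In the regime where the test error $\Err$ tends to zero, we prove that the sharp width threshold for reaching the collapsed global minimum is $2^{(1+o(1))N\cdot\Err}$. Below this width the network classifies every training point correctly, but its within-class variability stays within constant factors of $\Err$ forever. Well below it the relation is exact: every neuron is silent on a $(1+o(1))\Err$ fraction of its own class. For moderate widths this gives a sharp signal-to-noise threshold for $\NC$, and shows that adding input dimensions can destroy collapse. The mechanism is that a sample on which a ReLU neuron is silent acts as a test point for that neuron, so the neuron can collapse its class only by generalizing to it.
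\end{abstract}

\section{Introduction}

Neural networks trained for classification often end up with very simple last-layer representations. Papyan, Han and Donoho~\cite{PHD20} named this phenomenon neural collapse ($\NC$). For a balanced dataset it has three parts:
\begin{itemize}
\item $\NC_1$: training samples with the same label receive nearly the same feature vector;
\item $\NC_2$: the centered class means have equal lengths and equal angles;
\item $\NC_3$: the last-layer weights align with these means.
\end{itemize}
This work is about $\NC_1$, the part that requires the network to erase the noise in its inputs.

The first explanations~\cite{MPP22,FHLS21,ZDZ21} treat the features as free variables, so the inputs play no role in them. Hong and Ling~\cite{HL24} brought the inputs back. For two-layer ReLU networks with a penalty on the activations, they showed that the global minimizers collapse whenever the inputs are linearly independent, and that on a noisy Gaussian mixture a collapsed two-neuron classifier can generalize badly. This supports the view of Hui, Belkin and Nakkiran~\cite{HBN22} that $\NC$ concerns optimization and not generalization. However, the experiments in~\cite{HL24} reveal something that global minimizers do not explain. At high noise the variability stalls during training although a collapsed minimizer exists, and raising the dimension no longer helps. That paper leaves the training dynamics and the role of weight decay open.

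Several later works prove that training does produce collapse: for wide networks with a linear head~\cite{JSWM25}, for three-layer mean-field networks~\cite{WM25}, and, in a directional sense, for two-layer ReLU networks on orthogonally separable data~\cite{MZV25}. For well-separated data,~\cite{WM25} also shows that small variability and small test error occur together. These results give sufficient conditions, and none of them determines the variability from the test error or conversely.

A second line of work concerns two-layer networks on orthogonal inputs, where a neuron never becomes active on a sample on which it starts silent. With the square loss, gradient flow finds the minimum-norm solution if each class has a neuron that starts active on the whole class~\cite{BPF22}. With weight decay, reaching the global minimum needs width about $2^n$ for classes of size $n$~\cite{BBEL26}; see~\cite{TBLEL26} for smaller widths. For nearly orthogonal inputs,~\cite{DBP25,LWTM26} prove convergence by showing that active samples stay active or that the activation pattern freezes quickly, and~\cite{KCCG23} locates the transition between small and large test error. To our knowledge, it has remained unknown which of the initially silent samples a neuron acquires through weak correlations. We will see that this decides the following questions.
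\begin{equation}\tag{Question 1}
\text{\em Does the variability left after training reveal the test error?}
\end{equation}
\begin{equation}\tag{Question 2}
\text{\em When every global minimizer collapses, what width lets training find one?}
\end{equation}
\begin{equation}\tag{Question 3}
\text{\em At what signal-to-noise ratio (SNR) does training start to produce $\NC$?}
\end{equation}

We answer all three for the symmetric two-class Gaussian mixture of~\cite{HL24} in high dimension, with standard weight decay and both layers trained. (a) Below the critical width, $\NC_1$ is comparable to the test error $\Err$ at all times. Well below it, each neuron is silent on a fraction $(1+o(1))\Err$ of its class. (b) The critical width is $2^{(1+o(1))N\cdot\Err}$, where $N=2n$. Formally, this formula joins the two known extremes: it gives the width $2^n$ of~\cite{BBEL26} at chance-level error, and no obstruction for negligible error, as in~\cite{MZV25}. (c) For moderate widths, collapse sets in at $n\|\bmu\|^4/(\sigma^4d)=2\log n$. Our data are far from orthogonally separable, since about half of the pairs within a class are negatively correlated.

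\subsection{Notation}
Vectors and matrices are in bold. We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, $\bone_S$ for the indicator vector of $S$, $[u]_+=\max\{u,0\}$, and $\Phi$ for the standard normal c.d.f. On $\RR^m$ we also use $\lag\ba,\bv\rag_m=m^{-1}\lag\ba,\bv\rag$ and its norm $\|\cdot\|_m$. Throughout, $L=\log n$ and $n\to\infty$. Positive constants $c,C$ may change from line to line and depend only on the constants $\lambda$ and $C_0$ introduced below. The symbol $O_2(s)$ denotes a vector of norm at most $Cs$. All $o(\cdot)$ terms are uniform over neurons and time.

\subsection{Organization}
Section~\ref{s:main} describes the model and states the theorems. Section~\ref{s:proof} proves them, using three lemmas from Section~\ref{s:app}.

\section{Preliminaries and main theorems}\label{s:main}

\paragraph{Data model.} A sample with label $y=\pm1$ is $\bx=y\bmu+\bz$, where $\bz\sim\mathcal N(0,\sigma^2\I_d)$. We scale the inputs so that $\sigma^2d=1$. The training set consists of $N=2n$ independent samples $\bx_l=y_l\bmu+\bz_l$. The index sets $P$ (label $+1$) and $Q$ (label $-1$) have $n$ elements each. Put
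\[
\gamma=\frac{n\|\bmu\|^4}{\sigma^4d},\qquad p=\Phi(-\sqrt\gamma),\qquad \nu=np.
\]
The SNR $\gamma$ is the quantity that governs the test error in~\cite{KCCG23}.

\paragraph{Network and training.} The network has $2m$ neurons, features $\bh(\bx)=([\lag\bw_j,\bx\rag]_+)_{j\le 2m}$ and output $f(\bx)=\sum_ja_j[\lag\bw_j,\bx\rag]_+$. With $\btheta=(a_j,\bw_j)_j$, the risk is
\begin{equation}\label{eq:risk}
R_N(\btheta)=\frac1N\sum_{l=1}^N\log\big(1+e^{-y_lf(\bx_l)}\big)+\frac{\lambda}{4\sqrt n}\|\btheta\|^2,
\end{equation}
where $\lambda\in(0,1/2)$ is fixed. We initialize $a_j=n^{1/4}/\sqrt m$ for $m$ \emph{positive} neurons, whose class is $P$, and $a_j=-n^{1/4}/\sqrt m$ for $m$ \emph{negative} neurons, whose class is $Q$. The first layer starts at $\bw_j=\alpha\bg_j$ with independent $\bg_j\sim\mathcal N(0,\I_d)$.

A \emph{gradient flow} is an absolutely continuous solution of $\dot\btheta=-2\sqrt n\,\nabla R_N(\btheta)$. The prefactor only sets the unit of time. The derivative of $[\cdot]_+$ at $0$ may be any number in $[0,1]$, depending on the neuron, the sample and the time. Neuron $j$ is \emph{active} on $\bx$ if $\lag\bw_j,\bx\rag>0$, and \emph{silent} otherwise.

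\paragraph{Test error and variability.} For a fresh sample with a uniform label, let $\Err=\PP(yf(\bx)<0)+\frac12\PP(f(\bx)=0)$. We measure variability by the usual trace ratio~\cite{THN23}:
\[
\NC_1=\frac{\Tr\bo\Sigma_W}{\Tr\bo\Sigma_B},\qquad
\Tr\bo\Sigma_W=\frac1N\sum_l\|\bh(\bx_l)-\bar\bh_{y_l}\|^2,\qquad
\Tr\bo\Sigma_B=\frac14\|\bar\bh_{+1}-\bar\bh_{-1}\|^2,
\]
where $\bar\bh_{\pm1}$ are the class means of the training features.

\paragraph{Assumptions.} For an arbitrary fixed $C_0$, we assume
\begin{gather}
d\ge n^2L^8,\qquad \gamma\le C_0L,\tag{A1}\label{A1}\\
m\ge2\log_2n,\qquad \log_2m\le\sqrt n\,L^{-5},\qquad p\cdot\min\{m,\sqrt n\}\le L^{-10}.\tag{A2}\label{A2}
\end{gather}
Condition~\eqref{A2} allows test errors as large as an inverse power of $\log n$ for narrow networks, and stretched exponential widths when the error is somewhat below $n^{-1/2}$. It forces $\gamma\to\infty$.

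\begin{definition}[\bf Vanishing initialization]
A statement holds \emph{under vanishing initialization} if, with probability $1-o(1)$ over the data and the $\bg_j$, there is $\alpha_0>0$ such that it holds for every $0<\alpha<\alpha_0$ and every gradient flow.
\end{definition}

\subsection{$\NC$ at the global minimizers}
We begin with a baseline, the counterpart for weight decay of~\cite[Theorem 2.2(b)]{HL24}.

\begin{theorem}[\bf Global minimizers collapse regardless of the signal]\label{thm:global}
Assume~\eqref{A1}, with $\bmu=0$ allowed, and let $m\ge1$. With probability $1-o(1)$, every global minimizer of~\eqref{eq:risk} has nonzero, orthogonal class means and
\[
\NC_1\le CnL/d=o(1/n).
\]
\end{theorem}

\subsection{$\NC$ and generalization}
For the trained network, the variability is tied to the test error.

\begin{theorem}[\bf The variability measures the test error]\label{thm:law}
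Assume~\eqref{A1} and~\eqref{A2}, and fix $\eps\in(0,1)$. Under vanishing initialization, the following hold for all $t\ge1$.
\begin{enumerate}[(a)]
\item Every training sample is classified correctly, and $N\cdot\Err(t)=(1+o(1))\nu$.
\item If $\log_2m\le(1-\eps)\nu$, then for a constant $c_\eps>0$,
\[
c_\eps\Err(t)\le\NC_1(t)\le C\Err(t).
\]
\item If $\log m=o(\nu)$, then every neuron is silent on the other class, and on a $(1+o(1))\Err(t)$ fraction of the training samples of its own class.
\end{enumerate}
\end{theorem}

This answers Question 1. In case (c), the test error can be read off the training activations of any one neuron, with vanishing relative error and without held-out data. Since the bounds are uniform in $t$, longer training does not remove the variability. The proof also shows that most test errors occur at points on which all neurons are silent, so the convention that a tie counts as half an error matters for the constant in (c).

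\subsection{$\NC$, width and SNR}

\begin{theorem}[\bf The critical width is $2^{N\cdot\Err}$]\label{thm:width}
Assume~\eqref{A1} and~\eqref{A2}, and fix $\eps\in(0,1)$. Under vanishing initialization, the following hold.
\begin{enumerate}[(a)]
\item If $m\ge2^{(1+\eps)\nu}$, then $R_N(\btheta(t))\to\min R_N$ and $\limsup_{t\to\infty}\NC_1(t)=o(1/n)$.
\item If $m\le2^{(1-\eps)\nu}$, then $\lim_{t\to\infty}R_N(\btheta(t))>\min R_N$ and $\inf_{t\ge1}\NC_1(t)\ge c_\eps\nu/n$.
\end{enumerate}
\end{theorem}

This answers Question 2. Substituting $\nu=n^{1-\kappa/2}/\Theta(\sqrt L)$ answers Question 3.

\begin{corollary}[\bf Sharp SNR threshold]
Let $d\ge n^2L^8$, $\gamma=\kappa\log n$ with $\kappa>0$ fixed, and $2\log_2n\le m\le n^{o(1)}$. Under vanishing initialization, gradient flow reaches the collapsed global minimum if $\kappa\ge2$. If $\kappa<2$ it does not, and $\NC_1(t)=n^{-\kappa/2+o(1)}$ for all $t\ge1$. For $\kappa>1$, the same holds for every polynomial width.
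\end{corollary}

In terms of the dimension, collapse is lost when $d$ passes $n\|\bmu\|^4/(2\sigma^4\log n)$. A large $d$ makes collapsed solutions exist~\cite{HL24}, but it can prevent training from finding them.

The proofs revolve around the leave-one-out scores
\begin{equation}\label{eq:score}
b_i=\sqrt{d/n}\sum_{l\in P\setminus\{i\}}\lag\bx_i,\bx_l\rag,\qquad i\in P.
\end{equation}
About $\nu$ of them are negative. We show that, up to negligible exceptions, a neuron stays silent on $\bx_i$ exactly when it starts silent and $b_i<0$. So it misses about $\nu/2$ samples, and it misses none with probability about $2^{-\nu}$.

There are two difficulties. First, early in training a neuron acquires about $n/2$ samples in an order that depends on the data, and a typical negative score is only of size $\gamma^{-1/2}$. We expose the data in the order of acquisition, which yields tail bounds strong enough for exponentially many neurons. Second, the neurons then compete for an unbounded time, and each silent sample might be acquired at its own favorable moment. We exclude this by a chaining argument over all possible histories of the second layer.

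Our results do not cover bounded $\gamma$, dimension proportional to $n$, or more than two classes, and we do not quantify $\alpha_0$. In particular they suggest an explanation for the experiments of~\cite{HL24}, but do not apply to them directly.

\section{Proofs}\label{s:proof}

We state everything for the positive neurons and the class $P$. The mirror statements for the negative neurons hold by symmetry and are used without comment. Let $\BX=[\bx_1,\dots,\bx_N]$, $\BE=\BX^\top\BX-\I$, $\bx_S=\BX\bone_S$, and
\[
\omega=\sqrt{n/d},\qquad \zeta=n\sqrt{L/d}\le L^{-7/2}.
\]
Note that $n\|\bmu\|^2=\sqrt\gamma\,\omega$. By Lemma~\ref{lem:data}, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\|\BE_{VV}\|\le C\sqrt{|V|L/d}\ \text{ for every index set }V,\qquad n\max_l|\lag\bmu,\bz_l\rag|\le n^{-1/4}\omega .
\end{equation}
We work on this event. It gives $|E_{il}|\le C\zeta/n=C\omega\sqrt{L/n}$ and $\|\BE\|\le C\zeta/\sqrt n$. Hence
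\begin{equation}\label{eq:E}
\|\BE\bq\|\le C\zeta\ \text{ if }\|\bq\|_\infty\le1,\qquad \|\BE\be\|\le CL^{-3}\omega\ \text{ if }\be=O_2(\zeta).
\end{equation}

\subsection{Gradient flow on nearly orthogonal data}\label{ss:det}

Write $a_j=\pm n^{1/4}A_j/\sqrt m$, with the initial sign, and $\bw_j=n^{-1/4}\bbeta_j/\sqrt m$. After renaming $\alpha$, we have $A_j(0)=1$ and $\bbeta_j(0)=\alpha\bg_j$. Set $\bu_j=\BX^\top\bbeta_j$, $\rho(s)=1/(1+e^s)$ and $r_l=\rho(y_lf(\bx_l))$. A positive neuron obeys
\begin{equation}\label{eq:flow}
\dot\bbeta_j=A_j\BX\bq_j-\lambda\bbeta_j,\qquad \dot A_j=\frac1n\lag\bq_j,\bu_j\rag-\lambda A_j,\qquad q_{jl}=y_lr_l\vartheta_{jl},
\end{equation}
where $\vartheta_{jl}\in[0,1]$ is the chosen derivative of $[\cdot]_+$ at $u_{jl}$. Let $\BA\in\RR^m$ collect the $A_j$ of the positive neurons, and let $S_j(t)=\{l\in P:u_{jl}(t)>0\}$. In this subsection and the next, the $\bg_j$ are arbitrary fixed vectors and $\alpha$ is sufficiently small.

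\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item The flow is bounded, $\int_0^\infty\|\dot\btheta\|^2<\infty$, and $A_j^2-\|\bbeta_j\|^2/n=k_je^{-2\lambda t}$ with $k_j\in[1/2,1]$. Moreover $\|\BA\|_m,\|\dot\BA\|_m\le C$ and $c\le r_l\le1$.
\item The set $S_j(t)$ is nondecreasing. There is $T$, independent of $\alpha$, such that $u_{jl}(t)\le0$ for all $l\in Q$ and $t\ge T\alpha$.
\item For almost every $t\ge T\alpha$, we have $\bq_j=\br\odot\bone_{S_j}+O_2(\zeta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\dot u_{jl}=0$ almost everywhere on $\{u_{jl}=0\}$, the chain rule holds and $\dot R_N=-\|\dot\btheta\|^2/(2\sqrt n)$. The penalty equals $\frac\lambda{4m}\sum_j(A_j^2+\|\bbeta_j\|^2/n)$ and $R_N(\btheta(0))\le C$. This gives the first two claims and $\|\BA\|_m\le C$. The identity follows by differentiation. It implies $A_j>0$ and $|\dot A_j|\le CA_j$. Next,
\begin{equation}\label{eq:u}
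\dot u_{jl}+\lambda u_{jl}=A_j\big(q_{jl}+(\BE\bq_j)_l\big),
\end{equation}
and the right side is at most $2A_j$ in absolute value. Hence $\|(u_{jl})_j\|_m\le C$, so $|f(\bx_l)|\le C$ and $r_l\ge c$.

(b) While $u_{jl}>0$, \eqref{eq:E} and~\eqref{eq:u} give $y_l\frac{d}{dt}(e^{\lambda t}u_{jl})\ge ce^{\lambda t}A_j\ge c$. Both claims follow, because $u_{jl}(0)$ is proportional to $\alpha$.

(c) For almost every $t$, each $l$ with $u_{jl}=0$ has $q_{jl}=-(\BE\bq_j)_l$ by~\eqref{eq:u}. These coordinates together have norm at most $C\zeta$.
\end{proof}

Fix $t_0=T\alpha\le1/2$, where $T$ may be enlarged later. Define
\[
U=\bigcup_j\big(P\setminus S_j(t_0)\big),\qquad \tau_{jl}=\inf\{t\ge t_0:l\in S_j(t)\}.
\]
We compare the flow with a system in which the samples do not interact. For a bounded path $\ba(t)\in\RR^m$, let $\widehat\bu[\ba]$ be the solution of
\begin{equation}\label{eq:ideal}
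\dot\bv=\rho(\lag\ba,\bv\rag_m)\,\ba-\lambda\bv,\qquad \bv(t_0)=0.
\end{equation}
Since $\rho$ is decreasing, this equation contracts $\|\cdot\|_m$-distances at rate $\lambda$. Set
\[
\ba_l=\big(A_j1_{\{t>\tau_{jl}\}}\big)_j,\quad \widehat r_l=\rho(\lag\BA,\widehat\bu[\ba_l]\rag_m),\quad \bo\Lambda=\widehat\bu[\BA],\quad F_P=\lag\BA,\bo\Lambda\rag_m,\quad \bar r=\rho(F_P).
\]
Then $\widehat r_l=\bar r$ for $l\in P\setminus U$. Also $\|\bo\Lambda\|_m\le C$, so $F_P\le C$ and $\bar r\ge c$.

\begin{lemma}\label{lem:compare}
Suppose $|U|=o(n)$. Then $\|(r_l-\widehat r_l)_{l\in P}\|\le C\zeta$ for $t\ge t_0$. For $t\ge1$, we have $F_P\ge c$ and
\begin{equation}\label{eq:shape}
\bbeta_j=\Lambda_j\big(\bx_P+\BX\be_j+\be'_j\big),\qquad \|\be_j\|\le C(\sqrt{|U|}+\zeta),
\end{equation}
where $\be'_j\to0$ as $\alpha\to0$, uniformly in $t$. In particular $[\bu_j]_+=\Lambda_j(\bone_P+O_2(\sqrt{|U|}+\zeta))$.
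\end{lemma}
\begin{proof}
The negative neurons are silent on $P$. So for $l\in P$, the vector $([u_{jl}]_+)_j$ solves~\eqref{eq:ideal} with input $\ba_l$, an initial value that tends to zero with $\alpha$, and the additional forcing $(a_{lj}(\BE\bq_j)_l)_j$. The squared $\|\cdot\|_m$-norms of the forcings sum over $l$ to at most $C\zeta^2$. Contraction, applied to all $l$ jointly, proves the first claim.

It follows that $\bq_j=\bar r(\bone_P+O_2(\sqrt{|U|}+\zeta))$. Since $\Lambda_j(t)=\int_{t_0}^te^{-\lambda(t-s)}A_j\bar r\,ds$, integration of~\eqref{eq:flow} gives
\[
\bbeta_j(t)=\Lambda_j(\bx_P+\BX\be_j)+e^{-\lambda(t-t_0)}\bbeta_j(t_0),\qquad t\ge t_0.
\]
From $A_j\ge e^{-\lambda t}/2$ we get $\Lambda_j\ge ce^{-\lambda t}$ for $t\ge1$, which proves~\eqref{eq:shape}. The same display shows that for $t\ge t_0$,
\[
\dot A_j=(\bar r+o(1))\Lambda_j-(\lambda+o(1))A_j,\qquad \dot\Lambda_j=\bar rA_j-\lambda\Lambda_j.
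\]
The ratio $s=\Lambda_j/A_j$ thus satisfies $\dot s=\bar r-(\bar r+o(1))s^2+o(1)s$, so $c\le s\le2$ for $t\ge1$. The quantity $Y=\|\BA+\bo\Lambda\|_m^2$ satisfies $\dot Y=2(\bar r-\lambda+o(1))Y$. As $\bar r\ge\rho(Y)$ and $\rho(0)=1/2>\lambda$, it increases whenever it is below a small constant. Therefore $Y\ge c$, and $F_P\ge cY\ge c$ for $t\ge1$.
\end{proof}

We will also use a direct consequence of the definition of $\NC_1$. If every neuron is silent on the other class, then
\begin{equation}\label{eq:avg}
\NC_1\text{ is a weighted average of the ratios }2\,\mathrm{var}_j/\mathrm{mean}_j^2,
\end{equation}
where $\mathrm{mean}_j$ and $\mathrm{var}_j$ are the mean and variance of the activations of neuron $j$ on its own class.

\subsection{Proof of Theorem~\ref{thm:global}: neurons that are active on a whole class}

Call a neuron \emph{full} if it is active on its entire class. The last step of the next proof is the standard optimality certificate for convex neural networks~\cite{B17}.

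\begin{proposition}\label{prop:full}
If each class has a full neuron at time $t_0$, then every limit point of the flow is a global minimizer.
\end{proposition}
\begin{proof}
\textbf{Step 1: the best neuron.} For $\br\in[c,1]^N$, let
\[
\varphi(\bv)=\sum_ly_lr_l[\lag\bv,\bx_l\rag]_+,\qquad \Gamma(\br)=\max_{\|\bv\|=1}\varphi(\bv).
\]
Let $\widetilde\varphi\le\varphi$ be the concave function obtained by dropping $[\cdot]_+$ in the terms with $l\in P$. If a unit vector $\bv$ has active set $S$ within $P$, then $\varphi(\bv)\le\|\BX(\br\odot\bone_S)\|$. By~\eqref{eq:E}, the projection of $\BX(\br\odot\bone_P)$ on the span of $\{\bx_l\}_{l\in Q}$ has norm at most $C\zeta$. Testing with the orthogonal component gives $\Gamma^2\ge\|\BX(\br\odot\bone_P)\|^2-C\zeta^2$. For $S\ne P$,
\[
\|\BX(\br\odot\bone_P)\|^2-\|\BX(\br\odot\bone_S)\|^2=\sum_{l\in P\setminus S}r_l(r_l+O(\zeta))\ge c.
\]
Consequently
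\begin{equation}\label{eq:gap}
[\varphi(\bv)]_+^2\le\Gamma^2-c\quad\text{if $\|\bv\|=1$ and $\bv$ is not full.}
\end{equation}
So every maximizer of $\varphi$ is full and also maximizes $\widetilde\varphi$. By concavity and homogeneity there is only one, which we call $\bv_P(\br)$. Note also that the vector $\bq_j$ of a full neuron satisfies
\begin{equation}\label{eq:super}
\lag\bv,\BX\bq_j\rag\ge\widetilde\varphi(\bv)\quad\text{for all }\bv.
\end{equation}

\textbf{Step 2: a dichotomy.} The set of limit points is compact and connected. Each of them is stationary for~\eqref{eq:flow} with some admissible $\vartheta$, because $\int\|\dot\btheta\|^2<\infty$ and the set of admissible velocities has a closed graph. At a limit point $\|\bbeta_j\|=\sqrt nA_j$. Hence each nonzero positive neuron has
\[
\varphi(\bbeta_j/\|\bbeta_j\|)=\|\BX\bq_j\|=\lambda\sqrt n.
\]
If one of them is full, then $\Gamma=\lambda\sqrt n$ by~\eqref{eq:super}. If one is not full, then $\Gamma^2\ge\lambda^2n+c$ by~\eqref{eq:gap}. If all positive neurons vanish, then $r_l\ge1/2$ on $P$ and $\Gamma^2\ge n/4-o(n)\ge\lambda^2n+c$. Since $\Gamma$ is continuous, either $\Gamma=\lambda\sqrt n$ at all limit points, or $\liminf_t\Gamma(\br(t))>\lambda\sqrt n$.

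\textbf{Step 3: the second case is impossible.} Let $j$ be full at time $t_0$, and hence ever after. Fix $T'$ and put $\bv=\bv_P(\br(t))$. As $t\to\infty$, the oscillation of $\br$ on $[t,t+T']$ tends to zero. In the second case there is thus $\lambda'>\lambda$, independent of $T'$, such that $\lag\bv,\BX\bq_j\rag\ge\lambda'\sqrt n$ on this interval for all large $t$. Let $\kappa_j=\lambda+\dot A_j/A_j$, which is nonnegative since the neuron is silent on $Q$. Using $\|\bbeta_j/A_j\|\le\sqrt n$,
\[
\frac d{ds}\lag\bv,\bbeta_j/A_j\rag=\lag\bv,\BX\bq_j\rag-\kappa_j\lag\bv,\bbeta_j/A_j\rag\ge\sqrt n(\lambda'-\kappa_j).
\]
Integration yields $\log A_j(t+T')-\log A_j(t)\ge(\lambda'-\lambda)T'-2$. With $T'=3/(\lambda'-\lambda)$, this contradicts boundedness.

\textbf{Step 4: optimality.} Let $\br$ belong to a limit point $\btheta^*$. We now know that $\Gamma(\br)=\lambda\sqrt n$ for both classes. Any network, with any signs in the second layer, therefore satisfies
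\begin{equation}\label{eq:cert}
\frac1N\sum_lr_ly_lf(\bx_l)\le\frac\lambda{2m}\sum_j\frac{|A_j|\|\bbeta_j\|}{\sqrt n}\le\frac\lambda{4m}\sum_j\Big(A_j^2+\frac{\|\bbeta_j\|^2}n\Big),
\end{equation}
with equality at $\btheta^*$. Bounding each loss term below by its tangent at $\btheta^*$ gives $R_N\ge R_N(\btheta^*)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:global}]
Run a flow with $\bg_j=\bx_P$ for the positive neurons and $\bg_j=\bx_Q$ for the negative ones. All neurons are full, so $U=\emptyset$. Let $\btheta^*$ be a limit point. By Steps 2 and 3 it has a nonzero positive neuron, whose direction is $\bv_P(\br)$. By Lemmas~\ref{lem:basic}(b) and~\ref{lem:compare}, $[\BX^\top\bv_P]_+$ is supported on $P$ and proportional to $\bone_P+O_2(\zeta)$.

Any global minimizer has the same training outputs as $\btheta^*$, by strict convexity of the loss, and attains equality in~\eqref{eq:cert}. So its nonzero neurons are positive multiples of $\bv_P$ or $\bv_Q$, and both kinds occur. The class means are then nonzero and orthogonal, and~\eqref{eq:avg} gives $\NC_1\le C\zeta^2/n=CnL/d$.
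\end{proof}

\subsection{The early phase: which samples a neuron acquires}

From now on we assume~\eqref{A2} and the $\bg_j$ are Gaussian. Put $\eta=1/\gamma\ge c/L$ and
\[
B^-=\{i\in P:b_i\le-3\eta\},\qquad B^+=\{i\in P:b_i\le3\eta\}.
\]
By Lemma~\ref{lem:data}, with probability $1-o(1)$,
\begin{equation}\label{eq:B}
|B^\pm|=(1+o(1))\nu+o(\log m).
\end{equation}
Given the data, $(\lag\bg_j,\bx_l\rag)_{l\in V}\sim\mathcal N(0,\I+\BE_{VV})$, and $\|\BE\|\le n^{-1/2}$. Comparing densities gives the following inequalities between measures:
\begin{equation}\label{eq:dens}
e^{-2|V|/\sqrt n}\,\mathcal N(0,(1-n^{-1/2})\I)\le\mathcal N(0,\I+\BE_{VV})\le e^{2|V|/\sqrt n}\,\mathcal N(0,(1+n^{-1/2})\I).
\end{equation}

As observed in~\cite{MBG18}, small neurons do not interact. In our setting, Lemma~\ref{lem:limit} shows that $\bbeta_j(2\alpha t)/\alpha$ converges, as $\alpha\to0$, to the following \emph{acquisition process}. Let $\psi(\bbeta)=\sum_{l\in Q}[\lag\bbeta,\bx_l\rag]_+$. Start from $\bbeta=\bg_j$ and $S=\{l\in P:\lag\bg_j,\bx_l\rag>0\}$, and solve
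\begin{equation}\label{eq:acq}
\dot\bbeta\in\bx_S-\partial\psi(\bbeta).
\end{equation}
Add $i\in P$ to $S$ as soon as $u_i=\lag\bbeta,\bx_i\rag$ reaches $0$. For fixed $S$, \eqref{eq:acq} is the subgradient flow of a convex function and has a unique solution~\cite{Br73}. Let $V_j$ be the set of indices that are never added. We take $T/2$ larger than all acquisition times of all neurons. Then for small $\alpha$,
\begin{equation}\label{eq:handoff}
S_j(t_0)=P\setminus V_j,\qquad U=\bigcup_jV_j.
\end{equation}

Fix one neuron. List $P$ as $\pi(1),\dots,\pi(n)$ in the order of acquisition, with $V_j$ last and ties broken by index, and let $\mathrm{rk}=\pi^{-1}$. The next lemma exposes the data in this order. It combines the Bartlett decomposition with the one-at-a-time exposure used in bootstrap percolation~\cite{JLTV12}. Its probabilities are not conditioned on~\eqref{eq:good}.

\begin{lemma}\label{lem:explore}
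There are a filtration $(\CF_k)$ and variables $G_{il}=G_{li}$, for distinct $i,l\in P$, with the following properties. The index $\pi(k+1)$ is $\CF_k$-measurable. The variables $G_{i,\pi(k+1)}$ with $\mathrm{rk}(i)>k+1$ are $\CF_{k+1}$-measurable, and are independent standard normals given $\CF_k$. With probability at least $1-Ce^{-n}$,
\begin{equation}\label{eq:couple}
\frac1\omega\sum_{l\in S}\lag\bz_i,\bz_l\rag=\frac1{\sqrt n}\sum_{l\in S}G_{il}+O(L^{-4})\quad\text{for all }i\in P,\ S\subseteq P\setminus\{i\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal H_k$ be the span of $\bmu$, $\bg_j$, $\{\bz_l\}_{l\in Q}$ and $\bz_{\pi(1)},\dots,\bz_{\pi(k)}$. Let $\CF_k$ be generated by these vectors, by $\pi(1),\dots,\pi(k)$, and by the projections of all $\bz_l$ on $\mathcal H_k$. The initial set $S$ is $\CF_0$-measurable. While $S\subseteq\{\pi(1),\dots,\pi(k)\}$, the process stays in $\mathcal H_k$. Hence $\CF_k$ determines $\pi(k+1)$.

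By induction on $k$, the components of the unlisted $\bz_i$ orthogonal to $\mathcal H_k$ are, given $\CF_k$, independent centered Gaussians with covariance $\I/d$ on $\mathcal H_k^\perp$. Indeed, one step reveals one of these components, chosen $\CF_k$-measurably, and then one coordinate of each of the others. Let $\bv_{k+1}$ be the unit vector along the component of $\bz_{\pi(k+1)}$, and set $G_{i,\pi(k+1)}=\sqrt d\lag\bz_i,\bv_{k+1}\rag$ for $\mathrm{rk}(i)>k+1$.

In the basis $\bv_1,\dots,\bv_n$, the vectors $\{\bz_i\}_{i\in P}$ have coordinate matrix $\bo\Pi+\bo D+\bo\Xi/\sqrt d$. Here $\bo\Pi$ is the permutation matrix with ones at $(k,\pi(k))$, $\bo D$ is supported on the same positions, and $\Xi_{ki}=G_{i,\pi(k)}1_{\{k<\mathrm{rk}(i)\}}$. Let $\bo Z_0$ be their coordinate matrix in $\mathcal H_0$, which has dimension at most $n+2$. With probability $1-Ce^{-n}$,
\[
\|\bo Z_0\|\le C\omega,\qquad\|\bo D\|\le C\omega,\qquad\|\bo\Xi\|\le C\sqrt n.
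\]
The first is the norm bound for a Gaussian matrix and the second is $\chi^2$ concentration. For the third, $\lag\ba,\bo\Xi\ba'\rag$ is, for fixed unit vectors, a martingale with Gaussian increments of total variance at most one. It is thus subgaussian, and a net argument applies. The off-diagonal part of the Gram matrix therefore equals $(\bo\Pi^\top\bo\Xi+\bo\Xi^\top\bo\Pi)/\sqrt d=(G_{il})/\sqrt d$, up to a matrix of norm $C\omega^2$. This proves~\eqref{eq:couple}, since $\omega\sqrt n\le L^{-4}$.
\end{proof}

Call coefficients $c_{\{i,l\}}$ \emph{predictable} if each is known one step before $G_{il}$ is revealed. For bounded predictable coefficients, the exponential martingale gives
\begin{equation}\label{eq:mart}
\PP\Big(\sum_{\{i,l\}}\big(c_{\{i,l\}}G_{il}-\tfrac12c_{\{i,l\}}^2\big)\ge s\Big)\le e^{-s}.
\end{equation}
We distinguish the \emph{sparse case} $\nu\le\sqrt nL^{-5}$ from the \emph{dense case} $\nu>\sqrt nL^{-5}$. In the dense case, \eqref{A2} forces $m\le\sqrt n$ and $pm\le L^{-10}$.

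\begin{proposition}\label{prop:early}
With probability $1-o(1)$, the following hold.
\begin{enumerate}[(a)]
\item In the sparse case $U\subseteq B^+$. In the dense case $|U\setminus B^+|=o(\nu)$.
\item If $m\le2^\nu$, then for every $j$, all but $o(\nu)$ of the indices $i\in B^-$ with $\lag\bg_j,\bx_i\rag\le-2\gamma^{-1/8}$ belong to $V_j$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a neuron and write $V=V_j$. Each event that we discard meets~\eqref{eq:good} in a set of probability $o(1/m)$, so a union bound over the neurons completes the proof. For $k<\mathrm{rk}(i)$, define
\[
W_i(k)=\frac1{\sqrt n}\sum_{k'\le k}G_{i,\pi(k')},\qquad H_i(k)=\frac kn\sqrt\gamma+W_i(k),\qquad \overline W_i=\frac1{\sqrt n}\sum_{l\ne i}G_{il}.
\]
By~\eqref{eq:good} and~\eqref{eq:couple}, $b_i=\sqrt\gamma+\overline W_i+O(L^{-4})$, and $\lag\bx_i,\bx_S\rag/\omega=H_i(|S|)+O(L^{-4})$ as long as $i\notin S$.

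\textbf{Step 1: the motion of a silent sample.} By~\eqref{eq:dens} and Chernoff bounds, outside an event of probability $Ce^{-n/\gamma^3}$ we have $|S(0)|\ge n/3$ and $\sum_l|u_l(0)|\le Cn$, and at most $n\gamma^{-3}/2$ indices have $u_i(0)\le-\gamma^{1/4}/10$.

For $i\in P\setminus S$, we have $\dot u_i=\lag\bx_i,\bx_S\rag-\sum_{l\in Q}E_{il}\vartheta_l$. As in Lemma~\ref{lem:basic}, $(\vartheta_l)_{l\in Q}=(1_{\{u_l>0\}})_{l\in Q}+O_2(\zeta)$, and each $l\in Q$ has $u_l>0$ for a time at most $2|u_l(0)|$. The indicators thus contribute at most $C\zeta$ to $u_i$ in total, and the remainder contributes $O(L^{-3}\omega)$ to $\dot u_i$. In the time variable $s=\omega t$, until $i$ is acquired,
\begin{equation}\label{eq:drift}
u_i(s)=u_i(0)+\int_0^sH_i(|S(s')|)\,ds'+O\big(L^{-3}(1+s)\big).
\end{equation}

\textbf{Step 2: most samples are acquired quickly.} For $\Delta>0$ and an integer $J\ge1$, we claim
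\begin{equation}\label{eq:tail}
\PP\Big(\text{at least $J$ indices have }\min_{k<\mathrm{rk}(i)}W_i(k)\le-\Delta\Big)\le\Big(\frac{en}Je^{-\Delta^2/2}\Big)^J.
\end{equation}
Fix $J$ indices. Give the coefficient $-\Delta/\sqrt n$ to each variable in their walks $W_i$, until the walk first reaches $(-\infty,-\Delta]$. A variable $G_{il}$ appears only in the walk of the later of $i$ and $l$. If all $J$ walks reach that set, the sum in~\eqref{eq:mart} is at least $J\Delta^2/2$. A union bound proves~\eqref{eq:tail}.

Take $\Delta=\sqrt\gamma/10$ and $J=\lceil n\gamma^{-3}/2\rceil$. Then all but $n\gamma^{-3}/2$ indices have $H_i(|S|)\ge\sqrt\gamma/5$ until they are acquired. By Step 1,
\begin{equation}\label{eq:bulk}
|P\setminus S(s)|\le n\gamma^{-3}\quad\text{for }s\ge s_1:=\gamma^{-1/4}.
\end{equation}

\textbf{Step 3: proof of (a).} If $i\in V$, then letting $s\to\infty$ in~\eqref{eq:drift} gives $H_i(n-|V|)\le CL^{-3}$. By~\eqref{eq:bulk}, $W_i(n-|V|)\le-(\sqrt\gamma-\eta)$. Since $ne^{-(\sqrt\gamma-\eta)^2/2}\le C\sqrt\gamma\,\nu$, the bound~\eqref{eq:tail} shows that
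\[
|V|\le C\sqrt\gamma\,\nu+\log(mn)
\]
except with probability $1/(mn)$. If $i\in V\setminus B^+$, then $b_i>3\eta$ while $\lag\bx_i,\bx_{P\setminus V}\rag\le CL^{-3}\omega$. Hence $(\BE_{VV}\bone)_i\ge\eta\omega$, and~\eqref{eq:good} gives
\[
|V\setminus B^+|\le\frac{\|\BE_{VV}\|^2|V|}{\eta^2\omega^2}\le\frac{C|V|^2L^3}n.
\]
In the sparse case this is at most $CL^{-6}<1$. In the dense case its sum over the $m$ neurons is at most $C\nu\,pmL^4=o(\nu)$.

\textbf{Step 4: proof of (b).} Let $\chi=\gamma^{1/8}$, $v_k=1-k/n$ and $\widehat v_k=\max\{v_k,\gamma^{-3}\}$. Let $k_i$ be the first $k<\mathrm{rk}(i)$ with
\[
H_i(k)\ge-2\eta+\chi\sqrt{\widehat v_k},
\]
and $k_i=\infty$ if there is none. If $k_i=\infty$, then $H_i\le\chi$ before time $s_1$. After $s_1$, \eqref{eq:bulk} gives $H_i\le-2\eta+\gamma^{-11/8}\le-\eta$. By~\eqref{eq:drift}, $u_i(s)\le u_i(0)+\gamma^{-1/8}+CL^{-3}$ up to acquisition. Such an index is never acquired if $u_i(0)\le-2\gamma^{-1/8}$.

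It remains to count the $i\in B^-$ with $k_i<\infty$. They are \emph{exceptional}, by which we mean that $k_i<\infty$ and $\sqrt\gamma+\overline W_i\le-2\eta$. An exceptional index satisfies
\begin{equation}\label{eq:exc}
\overline W_i\le-\sqrt\gamma,\qquad \overline W_i-W_i(k_i)\le-\sqrt\gamma\,v_{k_i}-\chi\sqrt{\widehat v_{k_i}}.
\end{equation}
Fix a set $I$ of $J=\lceil\nu/\chi\rceil$ indices. For $i\in I$, let $\delta_i=\chi/\sqrt{\widehat v_{k_i}}$ if $k_i<\infty$, let $\delta_i=0$ otherwise, and put
\[
c_{il}=-\frac{\sqrt\gamma+\delta_i1_{\{\mathrm{rk}(l)>k_i\}}}{\sqrt n}.
\]
For $i\notin I$ put $c_{il}=0$. The coefficients $c_{\{i,l\}}=c_{il}+c_{li}$ are predictable. Indeed, if $l$ is listed before $i$, then $c_{il}$ is determined by $W_i(k)$ for $k<\mathrm{rk}(l)$. If $l$ is listed after $i$, then $c_{il}=-(\sqrt\gamma+\delta_i)/\sqrt n$ is $\CF_{\mathrm{rk}(i)-1}$-measurable.

If $i\in I$ is exceptional, then~\eqref{eq:exc} gives
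\[
\sum_{l\ne i}c_{il}G_{il}\ge\gamma+\sqrt\gamma\,\delta_iv_{k_i}+\chi^2,\qquad
\sum_{l\ne i}c_{il}^2\le\gamma+2\sqrt\gamma\,\delta_iv_{k_i}+\chi^2.
\]
The cross terms $2c_{il}c_{li}$ sum to at most $4J^2\gamma^4/n\le J$, as $p\le L^{-10}$. So if all of $I$ is exceptional, the sum in~\eqref{eq:mart} is at least $J(\gamma+\chi^2-1)/2$. The probability that there are $J$ exceptional indices is therefore at most
\[
\Big(\frac{en}Je^{-(\gamma+\chi^2-1)/2}\Big)^J\le\big(C\chi\sqrt\gamma\,e^{-\chi^2/2}\big)^J\le e^{-\nu\chi/3}.
\]
Since $\nu\ge\log_2m\to\infty$, this is $o(1/m)$, and $J=o(\nu)$.
\end{proof}

By~\eqref{eq:B} and part (a), $|U|\le2\nu+\log m=o(n)$. Thus Lemma~\ref{lem:compare} applies.

\subsection{The late phase: silent samples stay silent}

\begin{proposition}\label{prop:late}
Under vanishing initialization, for every $j$, all but $o(\nu)$ of the indices in $V_j\cap B^-$ stay outside $S_j(t)$ for all $t$.
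\end{proposition}
\begin{proof}
Let $I$ be the set of $i\in V_j\cap B^-$ that enter $S_j$. Each has $u_{ji}(t_0)<0$. By~\eqref{eq:u}, there is a set of times of positive measure on which $u_{ji}<0$ and $(\BE\bq_j)_i>0$. Choose such a time $t_i$ at which Lemma~\ref{lem:basic}(c) holds. Lemma~\ref{lem:compare} and~\eqref{eq:E} give
\[
0<(\BE\bq_j)_i=\omega\bar r(t_i)b_i+\sum_{l\in U\setminus\{i\}}E_{il}M_{il}+O(L^{-3}\omega),
\]
where
\begin{equation}\label{eq:M}
M_{il}=1_{\{t_i>\tau_{jl}\}}\widehat r_l(t_i)-\bar r(t_i)\quad\text{for }i\in I,\ l\in U\setminus\{i\},
\end{equation}
and $M_{il}=0$ for all other pairs. As $b_i\le-3\eta$ and $\bar r\ge c$,
\begin{equation}\label{eq:push}
\sum_lE_{il}M_{il}\ge c\eta\omega\quad\text{for every }i\in I.
\end{equation}
In the sparse case the left side is at most $C|U|\omega\sqrt{L/n}\le CL^{-9/2}\omega$, so $I$ is empty.

In the dense case $|U|\le n_0:=\lceil3\nu\rceil$ and $n_0m\le n$. Replacing $E_{il}$ by $\lag\bz_i,\bz_l\rag$ changes the left side of~\eqref{eq:push} by at most $Cp\sqrt L\,\omega=o(\eta\omega)$. Sum over $i\in I$ and apply Lemma~\ref{lem:chain}, which holds for all matrices of the form~\eqref{eq:M} at once. We obtain $c\eta\omega|I|\le Cn_0L\sqrt{n_0m/d}$. Therefore $|I|\le C\nu L^2\sqrt{pm}=o(\nu)$.
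\end{proof}

\subsection{Proof of Theorems~\ref{thm:law} and~\ref{thm:width}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:law}(a)]
Except with probability $N2^{-m}$, every sample starts active in some neuron of its class. By Lemma~\ref{lem:basic}(b), it is classified correctly from time $t_0$ on.

Now fix the trained network at a time $t\ge1$, and let $\bx=\bmu+\bz$ be a fresh sample. The variables $\xi_P=\lag\bx,\bx_P\rag/\omega$ and $\xi_Q=\lag\bx,\bx_Q\rag/\omega$ are jointly Gaussian. Up to errors $O(n^{-1/4})$, their means are $\sqrt\gamma$ and $-\sqrt\gamma$ and their covariance matrix is the identity.

With $\be_j$ from~\eqref{eq:shape}, the variable $\lag\bx,\BX\be_j\rag/\omega$ is Gaussian with mean $O(\|\be_j\|\sqrt{L/n})$ and variance $O(\|\be_j\|^2/n)$. Recall that $p\ge n^{-C}$. So with probability $1-o(p)$, all $2m$ of these variables are bounded in absolute value by
\[
C\sqrt{(\nu+\log m)(L+\log m)/n}\le CL^{-5},
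\]
where we used~\eqref{A2}. The terms $\be_j'$ are negligible for small $\alpha$. Hence, with probability $1-o(p)$,
\[
F_P[\xi_P-\eta]_+-F_Q[\xi_Q+\eta]_+\le f(\bx)/\omega\le F_P[\xi_P+\eta]_+-F_Q[\xi_Q-\eta]_+,
\]
and $F_P,F_Q\in[c,C]$. Since $\eta\sqrt\gamma\to0$, the event $\{\xi_P<-\eta,\ \xi_Q<-\eta\}$ has probability $(1+o(1))p$, and $f(\bx)=0$ on it. Outside this event, $f(\bx)\le0$ requires one of
\[
|\xi_P|\le\eta,\qquad \xi_Q\ge1,\qquad \xi_P-\xi_Q\le C.
\]
The first two have probability $o(p)$. The third has probability $e^{-(1+o(1))\gamma}=o(p)$. The label $-1$ is symmetric. Thus $\Err(t)=(1+o(1))p/2$, which is the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:law}(b) and (c)]
In both cases $m\le2^\nu$, so $|B^\pm|=(1+o(1))\nu$ and $|U|\le3\nu$. By~\eqref{eq:handoff} and Propositions~\ref{prop:early} and~\ref{prop:late}, for all $j$ and $t\ge1$,
\[
\#\{i\in B^-:\lag\bg_j,\bx_i\rag\le-2\gamma^{-1/8}\}-o(\nu)\le|P\setminus S_j(t)|\le\#\{i\in B^+:\lag\bg_j,\bx_i\rag\le0\}+o(\nu).
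\]
Condition on the data. By~\eqref{eq:dens}, the law of each count is at most $e^{o(\nu)}$ times a binomial law with $(1+o(1))\nu$ trials and success probability $1/2+o(1)$.

If $\log m=o(\nu)$, then Hoeffding's inequality and a union bound show that all counts are $(1/2+o(1))\nu$. Together with (a) and Lemma~\ref{lem:basic}(b), this proves (c).

If $\log_2m\le(1-\eps)\nu$, choose $\delta\in(0,1/2)$ whose binary entropy is $\eps/2$. The left count is below $\delta\nu$ with probability at most $2^{-(1-\eps/2-o(1))\nu}=o(1/m)$. Every neuron is then silent on a fraction at least $\delta p/2$ of its class, so $\mathrm{var}_j/\mathrm{mean}_j^2\ge\delta p/2$. On the other hand, Lemma~\ref{lem:compare} gives $\mathrm{var}_j/\mathrm{mean}_j^2\le C(|U|+\zeta^2)/n\le Cp$. Now (b) follows from~\eqref{eq:avg} and (a).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:width}]
(a) Here $\nu\le\log_2m$, so we are in the sparse case and $V_j\subseteq B^+$ for all $j$. By~\eqref{eq:B}, $|B^+|\le(1-\eps/3)\log_2m$. Given the data, the neurons start active on all of $B^+$ independently. By~\eqref{eq:dens}, each does so with probability at least $c2^{-|B^+|}\ge cm^{\eps/3-1}$. With probability $1-o(1)$ some neuron does, and it has $V_j=\emptyset$. By Proposition~\ref{prop:full}, all limit points are global minimizers. The flow is bounded and $\NC_1$ is continuous at these points, so Theorem~\ref{thm:global} completes the proof.

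(b) The bound on $\NC_1$ is Theorem~\ref{thm:law}(b). If $R_N(\btheta(t))$ tended to $\min R_N$, a limit point would be a global minimizer with $\NC_1\ge c_\eps\nu/n$. Since $\nu\to\infty$, this contradicts Theorem~\ref{thm:global}.
\end{proof}

\section{Appendix}\label{s:app}

\begin{lemma}[\bf Properties of the data]\label{lem:data}
Under~\eqref{A1}, the event~\eqref{eq:good} has probability $1-o(1)$. If~\eqref{A2} also holds, so does~\eqref{eq:B}.
\end{lemma}
\begin{proof}
With probability $1-o(1)$, we have $\max_l|\lag\bmu,\bz_l\rag|\le C\|\bmu\|\sqrt{L/d}$. Together with $n\|\bmu\|^2=\sqrt\gamma\,\omega$ and $\omega\le n^{-1/2}L^{-4}$, this gives the second part of~\eqref{eq:good}. It follows that $|\lag\bx_i,\bx_l\rag-\lag\bz_i,\bz_l\rag|\le C\sqrt L\,\omega/n$ for all $i,l$.

For $s\le\sqrt d$, the Gram matrix of $\{\bz_l\}_{l\in V}$ is within $C(\sqrt{|V|}+s)/\sqrt d$ of $\I$ in norm, with probability at least $1-2e^{-s^2}$~\cite[Theorem 4.6.1]{V18}. Taking $s^2=3|V|L$ and a union bound over $V$ proves the first part.

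For~\eqref{eq:B}, let $\bz_P=\sum_{l\in P}\bz_l$ and $\widetilde\bz_i=\bz_i-\bz_P/n$. The $\widetilde\bz_i$ are independent of $\bz_P$, and
\[
\lag\bz_i,\bz_P-\bz_i\rag=\|\bz_P\|^2/n-\|\bz_i\|^2+\lag\widetilde\bz_i,\bz_P\rag.
\]
With probability $1-o(1)$, the quantities $\|\bz_P\|^2/n$ and $\|\bz_i\|^2$ are all $1+O(\sqrt{L/d})$. The last terms are jointly distributed as $\|\bz_P\|(\xi_i-\bar\xi)/\sqrt d$, where the $\xi_i$ are independent standard normals with average $\bar\xi$. We may therefore assume $b_i=\sqrt\gamma+\xi_i+O(n^{-1/4})$ for all $i$. Then $|B^\pm|$ lie between two binomial variables with means $n\Phi(-\sqrt\gamma\pm4\eta)=(1+o(1))\nu$. Chebyshev's inequality gives~\eqref{eq:B}, because $\log m\to\infty$.
\end{proof}

\begin{lemma}[\bf The limit of vanishing initialization]\label{lem:limit}
On the event~\eqref{eq:good}, for almost every $\bg_j$, the path $\bbeta_j(2\alpha t)/\alpha$ converges to the acquisition process as $\alpha\to0$. The convergence is uniform on bounded intervals and over all gradient flows.
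\end{lemma}
\begin{proof}
On this time scale $A_j\to1$ and $r_l\to1/2$, and the rescaled paths are uniformly Lipschitz. By Arzel\`a--Ascoli and weak-$*$ compactness of the $\vartheta_{jl}$, every sequence has a subsequence converging to a solution of
\begin{equation}\label{eq:incl}
\dot\bbeta=\sum_ly_l\vartheta_l\bx_l,\qquad \vartheta_l\in\partial[\cdot]_+(\lag\bbeta,\bx_l\rag),\qquad \bbeta(0)=\bg_j.
\end{equation}
It suffices to show that every solution is the acquisition process. By~\eqref{eq:E}, any $l\in P$ with $\vartheta_l=1$ has $\dot u_l\ge1/2$. In particular, active samples of $P$ stay active.

Let $\bbeta^{(i)}$ be the acquisition process with sample $i\in P$ deleted. The continuous function $\phi(t)=\lag\bbeta^{(i)}(t)-\bg_j,\bx_i\rag$ depends only on the data and on $(u_l(0))_{l\ne i}$. Given these, $u_i(0)$ has a density. For all but countably many levels $x>0$, we have $\inf\{t:\phi(t)\ge x\}=\inf\{t:\phi(t)>x\}$, and this time is not an acquisition time of $\bbeta^{(i)}$. The full process agrees with $\bbeta^{(i)}$ until $i$ is acquired. So almost surely the positive acquisition times are distinct, and $\lag\bbeta^{(i)},\bx_i\rag$ takes positive values arbitrarily soon after the time $\tau$ at which $i$ is acquired.

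Let $\bbeta$ solve~\eqref{eq:incl}. Between acquisition times it is determined by~\eqref{eq:acq}. Suppose it agrees with the acquisition process up to $\tau$. Shortly after $\tau$, with $S$ the active set just before $\tau$,
\[
\dot\bbeta\in\bx_S+\vartheta_i\bx_i-\partial\psi(\bbeta),\qquad \dot\bbeta^{(i)}\in\bx_S-\partial\psi(\bbeta^{(i)}).
\]
Let $\Theta=\int_\tau^t\vartheta_i$. Monotonicity of $\partial\psi$ gives $\|\bbeta-\bbeta^{(i)}\|\le\Theta\|\bx_i\|$. Thus $\bbeta-\bbeta^{(i)}=\Theta\bx_i+\bv$, where $\bv$ lies in the span of $\{\bx_l\}_{l\in Q}$ and $\|\bv\|\le2\Theta\|\bx_i\|$. The projection of $\bx_i$ on this span has norm $o(1)$, so $\lag\bbeta-\bbeta^{(i)},\bx_i\rag\ge0$. Hence $u_i$ is positive arbitrarily soon after $\tau$, and then for all $t>\tau$. Induction over the acquisition times completes the proof.
\end{proof}

\begin{lemma}[\bf A bound over all histories]\label{lem:chain}
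Assume~\eqref{A1} and $n_0m\le n$. Let $\mathcal M$ be the deterministic family of all matrices~\eqref{eq:M} that arise from arbitrary sets $I\subseteq U\subseteq P$ with $|U|\le n_0$, an index $j\le m$, times $t_0\le t_i<\infty$ and $\tau_{j'l}\in[t_0,\infty]$, and a path $\BA$ with $\|\BA\|_m,\|\dot\BA\|_m\le C$. With probability $1-o(1)$,
\[
\sup_{\BM\in\mathcal M}\sum_{i,l}M_{il}\lag\bz_i,\bz_l\rag\le Cn_0L\sqrt{n_0m/d}.
\]
\end{lemma}
\begin{proof}
Fix $U$. We first show that for $1/n\le\delta\le1$, the corresponding matrices have an entrywise $\delta$-net of cardinality at most $\exp(Cn_0mL^2/\delta)$.

Extend the inputs of~\eqref{eq:ideal} by zero before $t_0$. For two bounded inputs, contraction gives
\[
\|\widehat\bu[\ba](t)-\widehat\bu[\ba'](t)\|_m\le C\int_{-\infty}^te^{-\lambda(t-s)}\|\ba(s)-\ba'(s)\|_m\,ds .
\]
So the history before $t_i-CL$ changes row $i$ by $O(n^{-2})$, and so does moving $t_0$ and each $\tau_{j'l}$ by $n^{-3}$ without changing the order of the times. The equation is also invariant under time shifts. Therefore the following data determine $\BM$ up to $\delta$.
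\begin{enumerate}[(i)]
\item The set $I$, the index $j$, and the order (with ties) of the at most $3n_0m$ times $t_0$, $t_i$ and $\tau_{j'l}$, where $l\in U$.
\item The gaps between consecutive times, truncated at $CL$ and rounded to multiples of $n^{-5}$.
\item For each $i\in I$, the path $\BA$ on $[t_i-CL,t_i]\cap[t_0,\infty)$, to accuracy $c\delta$.
\end{enumerate}
There are at most $\exp(Cn_0mL)$ choices for (i) and (ii). For each $i$, item (iii) is specified by $CL/\delta$ points of a $c\delta$-net of a ball in $(\RR^m,\|\cdot\|_m)$, and such a net has $(C/\delta)^m$ elements. This proves the bound on the cardinality.

For a fixed $\BM$ with zero diagonal, the Hanson--Wright inequality~\cite[Theorem 6.2.1]{V18}, applied to $\BM\otimes\I_d$, gives
\[
\PP\Big(\Big|\sum_{i,l}M_{il}\lag\bz_i,\bz_l\rag\Big|>Cs\|\BM\|_F/\sqrt d\Big)\le2e^{-s^2},\qquad 0\le s\le\sqrt d.
\]
Approximate each $\BM$ successively in the nets at the scales $\delta=2^{-k}\ge1/n$, starting from the zero matrix. The increment at scale $\delta$ has Frobenius norm at most $C\delta n_0$. Take $s^2=C'n_0mL^2/\delta$ with $C'$ large. This is at most $C'n^2L^2\le d$, and it pays for a union bound over all increments, scales and sets $U$. The increments contribute at most
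\[
\sum_\delta C\delta n_0\sqrt{\frac{n_0mL^2}{\delta d}}\le Cn_0L\sqrt{n_0m/d}.
\]
The remainder has entries at most $2/n$. Since $\max_{i\ne l}|\lag\bz_i,\bz_l\rag|\le C\sqrt{L/d}$ with probability $1-o(1)$, it contributes at most $Cn_0\sqrt{L/d}$.
\end{proof}

\end{document}
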